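# The Gain of Embedding Learning Over Linear Two-Stage Methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An embedding of unstructured data can be frozen before any label is seen, or learned jointly with the prediction function. Many examples show that joint learning can win. We ask by how much. The setting is squared-error regression on a finite vocabulary with known input distribution, a $p$-dimensional embedding constrained by a quadratic embedding loss, and a bounded head of Hölder smoothness $\alpha$. The gain is the minimax risk of two-stage methods that are linear in the $n$ labels, divided by the unrestricted minimax risk. We maximize it over all vocabularies, input distributions, and quadratic losses.

For $\alpha\le1$, the maximal gain has exact order $q^{2\alpha}n^{2\alpha/(2\alpha+q)}$, where $q=\min(p,\lceil\log n\rceil)$. In particular, it has order $\log^2n$ for Lipschitz heads once $p\ge\log n$. For every $\alpha>1$, it is polynomial in $n$ however large $p$ is. For fixed $p$, its exponent is $2\alpha/(2\alpha+p)$ when $p\le2\alpha/(\alpha-1)$, and $(\alpha-1)/(2\alpha-1)$ when $\alpha<2$ and $p$ exceeds an explicit threshold. We bound the exponent in the remaining cases. For the Laplacian eigenmap loss and $\alpha\ge1$, the gain is bounded by a constant.

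**KEYWORDS:** Feature learning; Graph embedding; Kernel methods; Linear estimators; Minimax risk; Random projection

## 1. Introduction

Prediction from words, documents, or the nodes of a network usually begins with a numerical embedding. A two-stage method builds the embedding from unannotated data and then fits a prediction function, or head, to the labels. Dai, Shen, and Wang (2022) proposed to learn the two together, with the unannotated data entering through a constraint on an embedding loss. Their theory aims to explain when this is more accurate than a two-stage method, and they single out the choice of embedding loss as a topic for further work.

Their comparison rests on upper bounds for particular procedures, with the one-hot encoder representing the two-stage methods. A frozen embedding, however, can exploit the same unannotated data as the embedding learner. To isolate the value of joint learning, one must compare against the best frozen embedding for the problem at hand. The literature on feature learning makes such comparisons in specific models and finds large separations from kernel methods; see Section 6. These results do not say how large a separation is possible, or what permits one.

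This article bounds the separation for all quadratic embedding losses and all input distributions, on vocabularies of any size. We use squared error, and the second stage of a two-stage method is required to be linear in the labels. Table 1 summarizes the results.

**Table 1.** Maximal gain of embedding learning, for embedding dimension $p$ and head smoothness $\alpha$.

| Embedding loss | Smoothness | Dimension | Maximal gain |
|---|---|---|---|
| Quadratic | $\alpha\le1$ | $p\le\log n$ | $p^{2\alpha}n^{2\alpha/(2\alpha+p)}$ |
| Quadratic | $\alpha\le1$ | $p\ge\log n$ | $(\log n)^{2\alpha}$ |
| Quadratic | $\alpha>1$ | $p\le\frac{2\alpha}{\alpha-1}$ | $n^{2\alpha/(2\alpha+p)}$ |
| Quadratic | $1<\alpha<2$ | fixed $p\ge\frac{2\alpha^2}{(\alpha-1)(2-\alpha)}$ | $n^{(\alpha-1)/(2\alpha-1)}$ |
| Quadratic | $\alpha>1$ | any | at least a power of $n$ |
| Laplacian | $\alpha\ge1$ | any | $1$ |

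NOTE: Rows 1, 2, and 6 hold up to constants depending on $\alpha$. Rows 3 and 4 hold up to logarithmic factors.

The table points to two sources of gain. The first is a narrow bottleneck. For heads that are at most Lipschitz, it is the only source of polynomial gain, and it is exhausted at $p\approx\log n$. The second is that the slopes of a differentiable head in different regions all act on the same learned directions. This source survives in every dimension. Under the Laplacian eigenmap loss with $\alpha\ge1$, neither is available.

Section 2 defines the gain, and Section 3 states the theorems. Section 4 constructs the competing frozen embedding, and Section 5 describes the extremal examples. Section 6 discusses related work, and Section 7 concludes. All proofs are in the Appendix.

## 2. Embedding Learning and Its Gain

Let $\mathcal S$ be a finite vocabulary and $\mu$ a distribution on it with full support. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm.

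### 2.1. Embedding Loss and Heads

An embedding $\mathcal X$ maps $\mathcal S$ into a Euclidean space. Let $X$ be the matrix with columns $\mathcal X(s)$. A positive semidefinite matrix $Q$ defines the quadratic embedding loss
$$U(\mathcal X)=\operatorname{Tr}(XQX^\top).$$
This is the graph embedding loss of Dai, Shen, and Wang (2022, sec. 4). It covers Laplacian eigenmaps (Belkin and Niyogi 2002) and locally linear embedding (Roweis and Saul 2000), for which $Q=(I-W)^\top(I-W)$. If the weights $W$ are unrestricted, every $Q$ has the latter form.

An embedding of any dimension is *feasible* if $U(\mathcal X)\le1$. Other constraint levels are absorbed into $Q$, and no bound is placed on the entries of $X$.

For $\alpha>0$, let $\mathcal F_{\alpha,p}$ consist of the functions $f:\mathbb R^p\to[-1,1]$ with two properties. Their derivatives up to order $\lceil\alpha\rceil-1$ have operator norm at most one. Their derivative of order $\lceil\alpha\rceil-1$ is Hölder with exponent $\alpha+1-\lceil\alpha\rceil$ and constant one. The model is
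$$\mathcal G=\{f\circ\mathcal X:\ f\in\mathcal F_{\alpha,p},\ \mathcal X:\mathcal S\to\mathbb R^p\text{ feasible}\}.$$

We observe $n\ge3$ independent pairs $(S_i,Y_i)$, with $S_i\sim\mu$ and $\mathbb E(Y_i\mid S_i)=g(S_i)$ for some $g\in\mathcal G$. The label is either normal with unit variance or binary, coded as $\pm2$. Our results hold for both. In either case,
$$\operatorname{var}(Y\mid S)\ge1,\qquad \mathbb E(Y^2\mid S)\le4,\qquad \mathbb E(e^{t(Y-g(S))}\mid S)\le e^{2t^2},\qquad \mathrm{KL}(P_g,P_0)\le\|g\|^2/2,\tag{1}$$
where $P_g$ is the law of one pair.

### 2.2. Two-Stage Methods

All estimators may depend on $(\mu,Q,\alpha,p)$, as is natural when unannotated data are abundant.

**Definition 1 (Linear two-stage method).** A linear two-stage method is an estimator $\hat g(s)=\sum_{i=1}^nw_i(s;S_1,\ldots,S_n)Y_i$.

This includes least squares, ridge regression, kernel ridge regression, nearest neighbors, and local polynomials on any frozen embedding of any dimension, with label-independent tuning. Some restriction on the second stage is necessary, because every estimator can be written as a function of one-hot encoded data.

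**Definition 2 (Gain).** Let $R^*=\inf_{\hat g}\sup_{g\in\mathcal G}\mathbb E\|\hat g-g\|^2$. Let $R^{\rm TS}$ be the same infimum over linear two-stage methods. The gain is $R^{\rm TS}/R^*$, and the maximal gain is
$$\Gamma_n(\alpha,p)=\sup_{(\mathcal S,\mu,Q)}R^{\rm TS}/R^*.$$

An upper bound on the gain limits every embedding learner, whatever its architecture or training algorithm. Our lower bounds are attained by learners that use the labels to select the embedding.

## 3. Theory

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change between occurrences.

**Theorem 1 (Heads that are at most Lipschitz).** Let $0<\alpha\le1$. For all $n\ge3$ and $p\ge1$, with $q=\min(p,\lceil\log n\rceil)$,
$$c\,q^{2\alpha}n^{\frac{2\alpha}{2\alpha+q}}\ \le\ \Gamma_n(\alpha,p)\ \le\ C\,q^{2\alpha}n^{\frac{2\alpha}{2\alpha+q}}.$$

The upper bound involves neither $|\mathcal S|$ nor the spectrum of $Q$, and it requires no regularity of $\mu$. For Lipschitz heads and $p\ge\log n$, some frozen embedding with a linear head is always within $C\log^2n$ of the minimax risk. This order cannot be improved.

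For $\alpha>1$, put $\theta=\alpha-1$ and $b=2\alpha/p$. With $j$ ranging over the integers, define
$$\gamma_-=\max\Big\{\frac{2\alpha}{2\alpha+p},\ \max_{1\le j<\alpha}\frac{j(\alpha-j)}{(j+1)\alpha-j}\Big\},$$
$$\gamma_+=\begin{cases}\dfrac{2\alpha}{2\alpha+p}, & b\ge\theta,\\[2mm] \max\Big\{\dfrac{\alpha-1}{2\alpha-1},\dfrac{\theta+b}{\theta+b+2}\Big\}, & b<\theta,\ \alpha\le2,\\[2mm] 1-1/\alpha, & b<\theta,\ \alpha>2.\end{cases}$$

**Theorem 2 (Smooth heads).** Fix $\alpha>1$ and $p\ge1$. With constants depending on $(\alpha,p)$,
$$c\,n^{\gamma_-}(\log n)^{-C}\le\Gamma_n(\alpha,p)\le C\,n^{\gamma_+}(\log n)^C.$$
The exponents agree in the following cases.

(a) If $p\le2\alpha/(\alpha-1)$, then $\gamma_-=\gamma_+=2\alpha/(2\alpha+p)$.

(b) If $\alpha<2$ and $p\ge2\alpha^2/\{(\alpha-1)(2-\alpha)\}$, then $\gamma_-=\gamma_+=(\alpha-1)/(2\alpha-1)$.

For example, when $\alpha=3/2$ the exponent is $3/(3+p)$ for $p\le6$, and $1/4$ for every $p\ge18$. When $\alpha=2$, both $\gamma_-$ and $\gamma_+$ tend to $1/3$ as $p\to\infty$. The next result allows $p$ to grow arbitrarily with $n$.

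**Theorem 3 (Arbitrary dimension).** Let $\alpha>1$ and $a=\min(\alpha,2)$. Then
$$\inf_{p\ge1}\Gamma_n(\alpha,p)\ge c\,n^{\frac{a-1}{4a-3}}(\log n)^{-\alpha-1}.$$

Theorems 1 and 3 give a dichotomy: for $p\ge\log n$, the maximal gain is polynomial in $n$ if and only if $\alpha>1$. Whether any gain is realized also depends on the embedding loss.

**Theorem 4 (Laplacian eigenmaps).** Let $\alpha\ge1$ and $U(\mathcal X)=\sum_{s,t}w_{st}|\mathcal X(s)-\mathcal X(t)|^2$, with all $w_{st}\ge0$. Then $R^{\rm TS}\le CR^*$ for every $\mu$, $n$, and $p$.

## 4. Construction of a Frozen Embedding

### 4.1. Two Reductions

For a finitely supported prior $\pi$ on $\mathcal G$, let
$$T(\pi)=\min_V\big\{\mathbb E_\pi\operatorname{dist}^2(g,V)+n^{-1}\dim V\big\},$$
where $V$ ranges over the subspaces of $L_2(\mu)$.

**Lemma 1.** $R^{\rm TS}\le8\sup_\pi T(\pi)$. The bound is achieved by a linear head on a deterministic embedding of dimension at most $2n\sup_\pi T(\pi)$.

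Suppose that $\pi$ gives mass $\pi_i>0$ to $g_i=f_i\circ\mathcal X_i$. Its *stacked embedding* is
$$\phi(s)=\big(\sqrt{\pi_i}\,\mathcal X_i(s)\big)_i.\tag{2}$$
This embedding is feasible, since $U(\phi)=\sum_i\pi_iU(\mathcal X_i)$, but its dimension is uncontrolled. The task is to show that a small $R^*$ forces every feasible embedding, of any dimension, to have a simple geometry. All our lower bounds on $R^*$ come from the next lemma.

**Lemma 2.** Let $g\in\mathcal G$ and $Z\in L_2(\mu)$ be jointly random, with $\mathbb Ee^{\langle v,Z\rangle}\le e^{\|v\|^2/(2n)}$ for all $v$. Suppose that
$$\mathbb E\|g\|^2\le\rho,\qquad \mathbb E\|Z\|^2\le\rho,\qquad \mathbb E\langle g,Z\rangle\ge\kappa\rho$$
for some $0<\kappa\le1$. Then $R^*\ge\kappa^4\rho/16$.

In particular, let $\psi_1,\ldots,\psi_m$ be orthogonal with $\|\psi_l\|^2\le1/n$. If all sums $\sum_l\pm\psi_l$ lie in $\mathcal G$, then $R^*\ge\sum_l\|\psi_l\|^2/16$. Taking a single constant function gives $R^*\ge1/(16n)$.

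### 4.2. Local Radii

For an embedding $\phi$, let $d_\phi(s,t)=|\phi(s)-\phi(t)|$, and let $B_\phi(s,r)$ be the corresponding closed ball in $\mathcal S$. Define
$$r_\phi(s)=\min\{r>0:\ nr^{2\alpha}\mu(B_\phi(s,r))\ge1\},\qquad \bar r_\phi=\min(r_\phi,1),\qquad F(\phi)=\mathbb E\,\bar r_\phi(S)^{2\alpha}.$$
The radius $r_\phi(s)$ balances squared bias against variance near $s$.

**Lemma 3.** Let $\alpha>0$ and $1\le q\le p$.

(a) For every embedding $\phi$, there is a set $\mathcal C\subset\mathcal S$ with $|\mathcal C|\le4^\alpha nF(\phi)$ such that $d_\phi(s,\mathcal C)\le4r_\phi(s)$ whenever $r_\phi(s)<1$.

(b) Every feasible $\mathcal X:\mathcal S\to\mathbb R^q$ satisfies $F(\mathcal X)\le\Lambda R^*$. Here $\Lambda$ depends only on $(\alpha,q)$, and $\Lambda=Cq^{2\alpha}$ when $\alpha\le1$.

(c) Every feasible $\phi$, of any dimension, satisfies $F(\phi)\le C\Lambda n^{2\alpha/(2\alpha+q)}R^*$.

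### 4.3. Effective Dimension and Coverings

Smooth heads require two further facts. The first says that a feasible embedding has only about $nR^*$ relevant directions.

**Lemma 4.** For every feasible $\phi$, there are a set $\mathcal E\subset\mathcal S$ and an orthogonal projection $P$ of the target space such that
$$\mu(\mathcal E)+n^{-1}\operatorname{rank}P+\mathbb E\big[1_{\mathcal E^c}(S)\,|(I-P)\phi(S)|^2\big]\le CR^*.\tag{3}$$

Now fix $(\alpha,p)$. By Lemmas 2–4, there is a constant $C_0(\alpha,p)$ such that $k=C_0nR^*$ has three properties. It is at least one. The left side of (3) is at most $k/n$. Finally, every feasible $\mathcal X:\mathcal S\to\mathbb R^p$ admits a set $\mathcal C$ with
$$|\mathcal C|\le k,\qquad \mathbb E\min\{1,d_{\mathcal X}(S,\mathcal C)\}^{2\alpha}\le k/n.\tag{4}$$

The second fact lifts (4) to higher dimensions.

**Lemma 5.** Let $\phi$ be feasible, and let $A\subset\mathcal S$ have mass $\nu>8k/n$. Put $\epsilon=\{8k/(n\nu)\}^{1/(2\alpha)}$ and $K=C_1k\log n$, where $C_1=C_1(\alpha,p)$ is sufficiently large. Then there are disjoint sets $A_l\subset A\cap B_\phi(c_l,2^{j_l}\epsilon)$, with $c_l\in\mathcal S$ and integers $j_l\ge0$, such that
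$$\sum_l\mu(A_l)\ge\nu/2,\qquad \sum_l2^{j_lp}\le K.$$

## 5. Extremal Examples

Each example starts from a feature map $\phi:\mathcal S\to\mathbb R^d$ with matrix $\Phi$, and takes
$$Q=(\Phi^\top\Phi+\eta^2I)^{-1},\qquad \eta=n^{-1/\min(\alpha,1)}.\tag{5}$$
Every $A\phi$ with $\|A\|_F\le1$ is then feasible. Conversely, $X=A\Phi+\eta E$ with $A=XQ\Phi^\top$ and $E=\eta XQ$, and $\|A\|_F^2+\|E\|_F^2=U(\mathcal X)$. Hence every feasible embedding is uniformly within $\eta$ of some $A\phi$ with $\|A\|_F\le1$.

**Example 1 (Bottleneck).** Let $j_0=\lceil4\alpha+3\rceil$, $d=j_0\lceil n^{1/j_0}\rceil$, and $x\sim N(0,I_d)$. Obtain $S$ by applying the same odd, finitely valued rounding function to each coordinate of $x$, chosen so that $\mathbb E|S-x|^2\le\eta^2$. Take $\phi(s)=s$.

**Example 2 (Shared slopes).** Let $k=2^D$ and $0<\tau\le1$. Let $S=(x,z)$ be uniform on $\{\pm1\}^D\times\{\pm1\}^k$, and take $\phi(x,z)=(x,\tau z)$.

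In Example 2, $x$ selects one of $k$ regions, and the target is nearly linear in $z$ within each region. A linear method must account for $k^2$ slope coefficients. An embedding learner uses the fact that all $k$ slopes lie in one $p$-dimensional space.

The following three lemmas evaluate the risks in these examples.

**Lemma 6.** If the convex hull of $\mathcal G$ contains $M$ orthogonal functions of squared norm $\lambda$, then $R^{\rm TS}\ge\frac12\min(\lambda,M/n)$.

**Lemma 7.** If every $g\in\mathcal G$ is within distance $\delta$ of one of $N$ given subspaces of dimension at most $m$, then $R^*\le C\{\delta^2+(m+\log N)/n\}$.

**Lemma 8.** Let $\Sigma$ be a $p\times p$ covariance matrix with trace at most one, and let $w>0$. In each case below, some subspace of $L_2(N(0,\Sigma))$ of dimension at most $m$ is within distance $Cw^\alpha$ of every $f\in\mathcal F_{\alpha,p}$.

(a) $\alpha\le1$ and $m=e^{2/w}$.

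(b) $\alpha\le1$, $w\le1/(8p)$, and $m=\{96/(pw)\}^p$.

(c) $\alpha>1$, $w\le1/2$, and $m=C\{w^{-1}\log(1/w)\}^p$. In this case the constants also depend on $p$.

## 6. Connections With Other Work

### 6.1. Separations

Linear estimators are known to be suboptimal for spatially inhomogeneous functions (Donoho and Johnstone 1998) and for sparse nonconvex classes (Hayakawa and Suzuki 2020). Closest to our model, Suzuki and Nitanda (2021) separate deep networks from linear estimators for smooth functions of an affine map. Barzilai (2026) gives a distribution-free separation in terms of the dimension of a fixed feature map.

These works establish that a gap exists. Example 1 is a multi-index model of the same general kind, and its use of sinusoids goes back to Barron (1993). What is new here is an upper bound on the gap that holds for all $(\mathcal S,\mu,Q)$, the matching evaluation of the examples, and the resulting threshold at $\alpha=1$.

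### 6.2. Near-Optimality of Linear Estimators

In Gaussian sequence models, linear estimators are minimax up to a constant on convex, orthosymmetric, quadratically convex sets (Donoho, Liu, and MacGibbon 1990). Theorem 4 is in this spirit.

Juditsky and Nemirovski (2018) treat convex sets defined by many quadratic constraints, and lose a logarithm of the number of constraints. The Lipschitz condition on $\mathcal S$ involves about $|\mathcal S|^2$ constraints, so that loss is not bounded in terms of $n$. The nonconvex restriction to dimension $p$ also lies outside their framework.

### 6.3. Sources of the Techniques

The radii of Section 4.2 and Lemma 3(a) adapt ideas from facility location (Mettu and Plaxton 2003; Bădoiu et al. 2005). Lee, Oveis Gharan, and Trevisan (2014) combine Gaussian projection with random partitions to produce disjointly supported functions. Makarychev, Makarychev, and Razenshteyn (2019) show that projection to logarithmic dimension preserves clustering costs.

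The reweighting in Lemma 4 is a form of the leverage-reducing weights of Cohen et al. (2015). Lemma 5 is a discrete version of the energy argument for projections (Kaufman 1968). Lemma 2 uses the information inequality of Russo and Zou (2016). Lemma 6 combines the convex hull argument of the separation literature with the bound of Opper and Vivarelli (1999), and Lemma 7 is a standard hold-out bound. Hermite approximation of Lipschitz maps, used in Lemma 8(a), is studied by Adcock, Griebel, and Maier (2024).

## 7. Conclusion and Summary

For quadratic embedding losses and squared error, we have determined the maximal gain up to constants for all $\alpha\le1$, $n$, and $p$. We have also shown that $\alpha=1$ is the exact threshold above which wide embeddings can gain a polynomial factor.

The exponent for $\alpha>1$ remains undetermined outside cases (a) and (b) of Theorem 2. Our statements concern minimax risks with known $\mu$, and we make no claim about computational cost. Misclassification regret and nonquadratic embedding losses, such as that of Word2Vec, are not covered.

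## Appendix: Technical Proofs

### A.1. The Reductions

**Proof of Lemma 1.** Put $T=\sup_\pi T(\pi)$. The quantity $\mathbb E_\pi\langle g,(I-P)g\rangle+\operatorname{Tr}(P)/n$ is affine in $\pi$ and in the self-adjoint operator $P$, which ranges over the compact convex set $0\preceq P\preceq I$. For fixed $\pi$, its minimum is at most $T(\pi)$. By the minimax theorem, a single $P$ satisfies
$$\langle g,(I-P)g\rangle+\operatorname{Tr}(P)/n\le T\quad\text{for all }g\in\mathcal G.$$

Let $e_1,\ldots,e_m$ be orthonormal eigenfunctions of $P$ for its eigenvalues that are at least $1/2$, and let $V$ be their span. Then $m\le2\operatorname{Tr}P$ and $\operatorname{dist}^2(g,V)\le2\langle g,(I-P)g\rangle$.

Use the embedding $(e_1,\ldots,e_m)$ with coefficients $n^{-1}\sum_iY_ie_l(S_i)$. These are unbiased for $\langle g,e_l\rangle$, and have variance at most $4/n$ by (1). The risk is therefore at most $\operatorname{dist}^2(g,V)+4m/n\le8T$. ∎

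**Proof of Lemma 2.** Generate data $\mathcal D$ from $tg\in\mathcal G$, where $t=\kappa/2$. By (1), the mutual information satisfies $I(Z;\mathcal D)\le nt^2\rho/2$.

Let $\bar g$ and $\bar Z$ be the posterior means. The variational formula for relative entropy gives, for every $v$,
$$\langle v,\bar Z\rangle\le \mathrm{KL}(P_{Z\mid\mathcal D},P_Z)+\|v\|^2/(2n).$$
Taking $v=n\bar Z$ and averaging yields $\mathbb E\|\bar Z\|^2\le t^2\rho$. Hence $\mathbb E\langle\bar g,Z\rangle=\mathbb E\langle\bar g,\bar Z\rangle\le t\rho$, and $\mathbb E\langle g-\bar g,Z\rangle\ge t\rho$.

By Cauchy–Schwarz, $\mathbb E\|g-\bar g\|^2\ge t^2\rho$. The Bayes risk for $tg$ is thus at least $t^4\rho$.

For the second claim, take $g=Z=\sum_l\varepsilon_l\psi_l$ with independent random signs. The moment condition follows from $\cosh y\le e^{y^2/2}$ and Bessel's inequality, and we may take $\kappa=1$. ∎

### A.2. Geometry of Feasible Embeddings

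Let $\Pi$ be a matrix with $q$ rows and independent $N(0,1/(8q))$ entries. If $\phi$ is feasible, then $\mathbb EU(\Pi\phi)\le1/8$. Markov's inequality and the Chernoff bound $\mathbb P(\chi_q^2\le qy)\le(ey)^{q/2}$ give
$$\mathbb P(\Pi\phi\text{ is feasible})\ge7/8,\qquad \mathbb P(|\Pi x|\le t|x|)\le(5t)^q\quad(x\ne0,\ t>0).\tag{6}$$

**Proof of Lemma 3(a).** Write $r=r_\phi$. Visit the points with $r<1$ in increasing order of $r$. Select a point $c$ unless an already selected point lies within $4r(c)$ of it. The selected set $\mathcal C$ has the required covering property, and the balls $B_\phi(c,r(c))$, $c\in\mathcal C$, are disjoint.

Every $s$ in such a ball has $r(s)\ge r(c)/2$. Otherwise $s$ was visited before $c$, and a point selected by then lies within $4r(s)+r(c)<3r(c)$ of $c$, which is impossible. Each ball therefore contributes at least
$$\mu(B_\phi(c,r(c)))\,(r(c)/2)^{2\alpha}\ge4^{-\alpha}/n$$
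to $F(\phi)$. ∎

**Proof of Lemma 3(b).** Write $r=r_{\mathcal X}$ and $d=d_{\mathcal X}$. Inclusion of balls gives $r(t)\le r(s)+d(s,t)$, so $\bar r$ is 1-Lipschitz. For $j\ge0$, put
$$\mathcal S_j=\{s:2^{-j}\le\bar r(s)<2^{1-j}\},\qquad \Delta_j=2^{-j-2}.$$
Keep only the even $j$ or only the odd $j$, whichever carry at least half of $F(\mathcal X)$. For retained indices $j<j'$, the sets $\mathcal S_j$ and $\mathcal S_{j'}$ are more than $2\Delta_j$ apart.

For each retained $j$, take a Poisson process in $\mathbb R^q$ with one expected point per ball of radius $\Delta_j$. Assign $s\in\mathcal S_j$ to a point $y$ of the process if $|\mathcal X(s)-y|\le\Delta_j$ and no other point of the process is within $(1+1/q)\Delta_j$ of $\mathcal X(s)$. Each $s$ is assigned with probability $\exp\{-(1+1/q)^q\}\ge e^{-e}$. Fix a realization in which the assigned points contribute at least $e^{-e}F(\mathcal X)/2$ to $F(\mathcal X)$.

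Call the set of elements assigned to one point a cluster. For a cluster $A\subset\mathcal S_j$, put $h_A=\Delta_j/(4q)$. Then $h_A\ge\bar r/(32q)$ on $A$, and distinct clusters $A,A'$ are more than $4\max(h_A,h_{A'})$ apart.

The $h_A$-neighborhood of $A$ lies in $B_{\mathcal X}(s,3\Delta_j)$ for any $s\in A$. Since $3\Delta_j<r(s)$, its mass is less than $1/\{n(3\Delta_j)^{2\alpha}\}$.

If $\alpha\le1$, let
$$f_A(y)=\tfrac12\{h_A-\operatorname{dist}(y,\mathcal X(A))\}_+^\alpha.$$
If $\alpha>1$, let $f_A$ be $c'h_A^\alpha$ times the indicator of the $h_A/2$-neighborhood of $\mathcal X(A)$, convolved with a fixed mollifier scaled to radius $h_A/2$. Its $l$th derivative is $O(c'h_A^{\alpha-l})$, so $2f_A\in\mathcal F_{\alpha,q}$ for a small $c'=c'(\alpha,q)\le1$.

In both cases the supports are disjoint, so all sums $\sum_A\pm f_A$ lie in $\mathcal F_{\alpha,q}$. The functions $\psi_A=f_A\circ\mathcal X$ are orthogonal and satisfy $\|\psi_A\|^2\le1/n$. With $c'=1/2$ when $\alpha\le1$,
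$$\sum_A\|\psi_A\|^2\ge c'^2(32q)^{-2\alpha}e^{-e}F(\mathcal X)/2.$$
Lemma 2 completes the proof. ∎

**Proof of Lemma 3(c).** Put $t=c_0n^{-1/(2\alpha+q)}$, where $c_0=\min(1/5,8^{-1/(2\alpha)})$. Fix $s$ and let $\rho=\bar r_\phi(s)$. The points at $d_\phi$-distance less than $\rho$ from $s$ have mass at most $1/(n\rho^{2\alpha})$. Applying (6) to the other points gives
$$\mathbb E\big[n(t\rho)^{2\alpha}\mu(B_{\Pi\phi}(s,t\rho))\big]\le t^{2\alpha}+nt^{2\alpha}(5t)^q\le1/4.$$
Thus, with probability at least $5/8$, the embedding $\Pi\phi$ is feasible and $\bar r_{\Pi\phi}(s)\ge t\rho$. Averaging over $s$ and using part (b),
$$\tfrac58t^{2\alpha}F(\phi)\le\mathbb E\big[F(\Pi\phi)\,1\{\Pi\phi\text{ feasible}\}\big]\le\Lambda R^*.\qquad∎$$

**Proof of Lemma 4.** For $w\in(0,1]^{\mathcal S}$, put
$$\Sigma_w=\mathbb E[w(S)\phi(S)\phi(S)^\top],\qquad M_w=I+n\Sigma_w.$$
The function $\log\det M_w-n\mathbb E\log w(S)$ tends to infinity when any $w(s)$ tends to zero, so it has a minimizer. Fix this $w$, drop the subscripts, and let $\ell(s)=\phi(s)^\top M^{-1}\phi(s)$.

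The partial derivative in $w(s)$ is $n\mu(s)\{\ell(s)-1/w(s)\}$. It vanishes if $w(s)<1$, and is nonpositive if $w(s)=1$. Hence $w\ell=\min(1,\ell)$. With $\lambda_i$ the eigenvalues of $\Sigma$,
$$\rho:=\mathbb E\min\{1,\ell(S)\}=\operatorname{Tr}(\Sigma M^{-1})=\sum_i\frac{\lambda_i}{1+n\lambda_i}.$$

Let $\mathcal E=\{w<1\}$, and let $P$ project onto the eigenvectors with $\lambda_i\ge1/n$. Then $\mu(\mathcal E)\le\rho$. The other two terms of (3) sum to at most $\sum_i\min(\lambda_i,1/n)\le2\rho$. It remains to prove $\rho\le CR^*$.

Let $\xi\sim N(0,M^{-1})$ and $h=\xi^\top\phi$. Then $h(s)\sim N(0,\ell(s))$, and $\mathbb EU(h)\le1$ because $M^{-1}\preceq I$. Set
$$Z=\sqrt w\,h,\qquad g=c_1\tanh(h/2)\,1\{U(h)\le4\},$$
where $c_1\le1$ is chosen so that $c_1\tanh\in\mathcal F_{\alpha,1}$. Then $g\in\mathcal G$, $\mathbb E\|g\|^2\le\rho$, and $\mathbb E\|Z\|^2=\rho$.

For $v\in L_2(\mu)$, the vector $y=\mathbb E[v(S)\sqrt{w(S)}\phi(S)]$ satisfies $yy^\top\preceq\|v\|^2\Sigma\preceq\|v\|^2M/n$. So $\langle v,Z\rangle=\xi^\top y$ is centered normal with variance at most $\|v\|^2/n$.

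Finally, $g(s)Z(s)\ge0$ always. The event $\{|h(s)|\ge\sqrt{\ell(s)}/2,\ U(h)\le4\}$ has probability at least $0.61-0.25>1/3$. On this event,
$$g(s)Z(s)\ge c\sqrt{w(s)\ell(s)}\min\{1,\sqrt{\ell(s)}\}=c\min\{1,\ell(s)\}.$$
Thus $\mathbb E\langle g,Z\rangle\ge c\rho$, and Lemma 2 applies. ∎

**Proof of Lemma 5.** Start with $A'=A$. As long as some set $A'\cap B_\phi(s,2^j\epsilon)$ with $j\ge0$ has mass greater than $2^{jp}\nu/K$, record it as one of the $A_l$ and remove it from $A'$. This process terminates, and $\sum_l2^{j_lp}\le K$. Suppose that the final $A'$ has mass greater than $\nu/2$.

Take $\Pi$ with $q=p$. Let $W$ be the $\mu\otimes\mu$-mass of the pairs $(s,t)\in A'\times A'$ with $d_{\Pi\phi}(s,t)\le2\epsilon$. Group the pairs by the least $j\ge0$ for which $d_\phi(s,t)\le2^j\epsilon$. The stopping rule and (6) give
$$\mathbb EW\le20^p\nu^2\sum_{j\ge0}\min(K^{-1},2^{-jp})\le20^p\nu^2(\log_2K+3)/K.$$

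When $\Pi\phi$ is feasible, (4) applies to it. Since $\epsilon<1$, Markov's inequality shows that all but mass $\nu/8$ lies within $\epsilon$ of at most $k$ centers. Then $W\ge(3\nu/8)^2/k$ by Cauchy–Schwarz, and therefore $\mathbb EW\ge\nu^2/(9k)$.

Since $k<n$, the two bounds are incompatible for large $C_1$. ∎

### A.3. Upper Bounds on the Gain

By Lemma 1, it suffices to bound $T(\pi)$ for each prior $\pi$.

**Upper bound in Theorem 1.** Let $\phi$ be the stacked embedding (2), and take $\mathcal C$ from Lemma 3(a). Assign each $s$ with $r_\phi(s)<1$ to a nearest center $c(s)$. Let $V$ be spanned by the indicators of the resulting cells. Since $\alpha\le1$, Jensen's inequality gives
$$\sum_i\pi_i\{g_i(s)-g_i(c(s))\}^2\le\sum_i\pi_i|\mathcal X_i(s)-\mathcal X_i(c(s))|^{2\alpha}\le d_\phi(s,c(s))^{2\alpha}\le16^\alpha\bar r_\phi(s)^{2\alpha}.$$
At the remaining points, approximation by zero costs at most $1=\bar r_\phi(s)^{2\alpha}$. Hence $T(\pi)\le(16^\alpha+4^\alpha)F(\phi)$, and Lemma 3(c) gives the result. ∎

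**Proof of Theorem 4.** The heads are 1-Lipschitz and the weights are nonnegative, so $U(g_i)\le U(\mathcal X_i)\le1$. Thus $\phi=(\sqrt{\pi_i}g_i)_i$ is feasible. Apply Lemma 4, and let $V$ be spanned by the coordinates of $1_{\mathcal E^c}P\phi$. Since $|\phi|\le1$, the left side of (3) bounds $T(\pi)$. ∎

**Upper bound in Theorem 2.** In this proof, $\lesssim$ hides constants and powers of $\log n$ that depend on $(\alpha,p)$. Take $k$ and $K$ from Section 4.3, and put $R=k/n$. We may assume $R<1/8$, since $T(\pi)\le1$.

*Step 1: reduction to half of the prior.* For the stacked embedding $\phi$, write $\mathcal X_i=H_i\phi$, where $H_i$ extracts the $i$th block and divides it by $\sqrt{\pi_i}$. Then $\sum_i\pi_iH_i^\top H_i=I$. Take $\mathcal E$ and $P$ from Lemma 4. Since $\sum_i\pi_i\|H_iP\|_F^2=\operatorname{rank}P\le k$, the set
$$\mathcal I=\{i:\|H_iP\|_F^2\le2k\}$$
has prior mass at least $1/2$. We will find a subspace $V$ with
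$$\sum_{i\in\mathcal I}\pi_i\operatorname{dist}^2(g_i,V)+n^{-1}\dim V\lesssim Rn^{\gamma_+}.\tag{7}$$

This suffices. Repeat the construction for the prior conditioned on $\mathcal I^c$, and continue in the same way. After at most $\lceil\log_2n\rceil$ repetitions, the remaining prior mass is at most $1/n\le R$. The sum of the subspaces then shows $T(\pi)\lesssim Rn^{\gamma_+}$.

*Step 2: partition of the vocabulary.* Apply Lemma 5 to $\mathcal S$, then to the uncovered set, and so on, until the uncovered mass is at most $8R$. On that last set, approximate by zero.

Group the cells $A_l$ by round and by the value of $j_l$. There are $O(\log^2n)$ groups, so it suffices to treat one. Let $\nu$ and $\epsilon$ be the parameters of its round, and put $u=2^{jp}\in[1,K]$. The group has mass at most $\nu$ and at most $K/u$ cells. Their common radius $r=2^j\epsilon$ satisfies
$$\nu r^{2\alpha}=8Ru^b.$$

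*Step 3: three approximations on a group.* The cost of an approximation is its contribution to the left side of (7). Approximation by zero costs at most $1$.

The heads are 1-Lipschitz. So functions that are constant on each cell cost at most
$$\nu r^2+K/n\le(8Ru^b)^{1/\alpha}+K/n.$$

If $\alpha\le2$, we may also use functions that vanish on $\mathcal E$ and are affine in $P\phi$ on the rest of each cell. Their dimension is at most $(k+1)K/u$. By (3), discarding $\mathcal E$ and replacing $g_i$ by $f_i(H_iP\phi)$ costs $O(R)$.

On a cell with center $c$, expand $f_i$ to first order at $H_iP\phi(c)$. With $y=P\{\phi(s)-\phi(c)\}$, the weighted squared remainder is at most
$$\sum_{i\in\mathcal I}\pi_i|H_iy|^{2\alpha}\le(2k|y|^2)^\theta\sum_i\pi_i|H_iy|^2\le(2k)^\theta r^{2\alpha}.$$

Let $G$ be the least of the available costs, divided by $R$. We have shown
$$G\le n/k,\qquad G^\alpha\lesssim(n/k)^\theta u^b\lesssim n^\theta k^{b-\theta},\qquad G\lesssim k^{\theta+b}+k/u\quad\text{if }\alpha\le2.\tag{8}$$

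*Step 4: elimination of $k$ and $u$.* If $b\ge\theta$, the first two bounds in (8) give $G^{1+b}=G^\alpha G^{b-\theta}\lesssim n^b$, and $b/(1+b)=2\alpha/(2\alpha+p)$.

If $b<\theta$, the second bound gives $G\lesssim n^{1-1/\alpha}$. Suppose in addition that $\alpha\le2$. The third bound leaves two possibilities.

- If $G\lesssim k/u$, then $G^{\alpha+\theta}\lesssim n^\theta u^{b-\theta}\le n^\theta$. This gives the exponent $(\alpha-1)/(2\alpha-1)$.
- If $G\lesssim k^{\theta+b}$, then $G^{\alpha+(\theta-b)/(\theta+b)}\lesssim n^\theta$. This gives the exponent $(\theta+b)/(\theta+b+2)$.

In every case $G\lesssim n^{\gamma_+}$, which proves (7). ∎

### A.4. Tools for the Examples

**Proof of Lemma 6.** Let $S\sim\mu$ be independent of the sample. By (1), a linear method with weights $w=w(S;S_1,\ldots,S_n)$ has risk at least
$$\mathbb E\Big[\Big\{\sum_iw_ig(S_i)-g(S)\Big\}^2+|w|^2\Big].$$
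This expression is convex in $g$. Its supremum over $\mathcal G$ is therefore at least its average over the given functions $g_1,\ldots,g_M$.

Put $v=(g_l(S))_l$ and $\Psi=(g_l(S_i))_{i,l}$. Minimizing the averaged integrand over $w$ gives $v^\top(MI+\Psi^\top\Psi)^{-1}v$. Now $\mathbb Evv^\top=\lambda I$ and $\mathbb E\|\Psi\|_F^2=nM\lambda$. By Jensen's inequality,
$$R^{\rm TS}\ge\lambda\,\mathbb E\operatorname{Tr}(MI+\Psi^\top\Psi)^{-1}\ge\frac{\lambda M}{M+n\lambda}.\qquad∎$$

**Proof of Lemma 7.** On half of the sample, compute the projection estimator of Lemma 1 for each subspace and clip it to $[-1,1]$. One of these candidates has risk at most $\delta^2+Cm/n$. Condition on the candidates, and let $\hat h$ minimize the squared error on the remaining $n'$ observations.

For a candidate $h$, put $L_i(h)=(Y_i-h(S_i))^2-(Y_i-g(S_i))^2$. By (1),
$$\mathbb E\big(e^{-L_i(h)/16}\mid S_i\big)\le e^{-(h-g)^2(S_i)/32}\le1-(h-g)^2(S_i)/64.$$
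Hence $\mathbb E\exp\{n'\|h-g\|^2/64-\sum_iL_i(h)/16\}\le1$. By Jensen's inequality, the maximum of the exponent over the candidates has mean at most $\log N$. It follows that
$$\mathbb E\|\hat h-g\|^2\le4\min_h\|h-g\|^2+64(\log N)/n'.\qquad∎$$

**Proof of Lemma 8.** For (c), use Taylor polynomials on a grid of side $w$ in a cube of side $C\log(1/w)$, and zero outside it. The complement of the cube has probability at most $Cw^{2\alpha}$.

For (a) and (b), put $L=w^{\alpha-1}$ and $\tilde f(x)=\inf_y\{f(y)+L|x-y|\}$. This function is $L$-Lipschitz, bounded by one, and uniformly within $w^\alpha$ of $f$.

Assume $\Sigma=\operatorname{diag}(\sigma_i^2)$, and let $H(z)=\tilde f(\sigma_1z_1,\ldots,\sigma_pz_p)$ with $z\sim N(0,I_p)$. It suffices to approximate $H$, because conditional expectation given $(\sigma_iz_i)_i$ is a contraction that fixes $H$. Almost everywhere,
$$\sum_{i:\sigma_i>0}(\partial_iH)^2/\sigma_i^2\le L^2.\tag{9}$$

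(a) Discard the coordinates with $\sigma_i=0$. By (9), the orthonormal Hermite coefficients of $H$ satisfy $\sum_{\mathbf j}\hat H_{\mathbf j}^2\sum_ij_i/\sigma_i^2\le L^2$. Retain the multi-indices with $\sum_ij_i/\sigma_i^2\le w^{-2}$. The error is at most $Lw=w^\alpha$, and the number retained is at most
$$e^{1/w}\prod_i(1-e^{-w/\sigma_i^2})^{-1}\le e^{1/w}\prod_i(1+\sigma_i^2/w)\le e^{2/w}.$$

(b) We begin in one dimension. Let $\varrho$ be the standard normal density conditioned on an interval of length $a$, and let $x_0$ be its mode. Since $\varrho$ decreases away from $x_0$, Cauchy–Schwarz and Fubini's theorem give
$$\int\{h-h(x_0)\}^2\varrho\le a^2\int h'^2\varrho.$$
Apply this on $j$ equal subintervals. By the min–max principle, the Neumann eigenvalues $0=\lambda_0\le\lambda_1\le\cdots$ of the form $\int h'^2\varrho$ satisfy $\lambda_j\ge j^2/a^2$.

Put $t=pw\le1/8$, $J=\lfloor t^{-1/3}\rfloor\ge2$, and $v_i=\sigma_i^2+1/p$. For $l=1,\ldots,J$, tile $\mathbb R^p$ by boxes with sides $a_i=tl^3/\sqrt{pv_i}\le1$.

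On each box, expand $H$ in the product Neumann basis of the conditional Gaussian law, and retain the multi-indices with $|\mathbf j|^2\le p$. There are at most $(e\sum_{j\ge0}e^{-j^2})^p\le4^p$ of them. Every other multi-index satisfies
$$\sum_i\frac{j_i^2}{a_i^2v_i}>\frac{p^2}{t^2l^6}.$$
By (9), the conditional squared error on the box is at most $L^2w^2l^6$.

Use these approximations on the shell $(l-1)\sqrt p\le|z|<l\sqrt p$. The boxes that meet the shell lie in
$$\{(l-2)\sqrt p\le|z|\le(l+1)\sqrt p\}.$$
This set has probability at most $Cl^{-8}$, since $\mathbb E|z|^8\le105p^4$. The squared errors on the shells thus sum to at most $CL^2w^2$.

Beyond the last shell, use zero. Since $J-1\ge t^{-1/3}/3$, Gaussian concentration bounds the cost by $e^{-(J-1)^2p/2}\le Ct^2/p^3\le Cw^2$. The total squared error is at most $Cw^{2\alpha}$.

It remains to count the boxes. Since $\sum_iv_i\le2$, the arithmetic–geometric mean inequality shows that each box has volume at least $(tl^3/\sqrt2)^p$. The ball of radius $(l+1)\sqrt p$ has volume at most $\{\sqrt{2\pi e}\,(l+1)\}^p$. So at most $\{12/(tl^2)\}^p$ boxes meet shell $l$. The total dimension is at most $2(48/t)^p\le(96/t)^p$. ∎

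### A.5. Lower Bounds on the Gain

We first record a consequence of (5). A product $\prod_{l=1}^m\sin y_l$ is the average of $\cos\{\sum_l\pm(y_l-\pi/2)\}$ over all choices of signs. Also, $y\mapsto\frac12L^{-\alpha}\cos(Ly+y_0)$ lies in $\mathcal F_{\alpha,1}$ when $L\ge1$. Apply this to the feasible embeddings $m^{-1/2}\sum_l\pm\phi_{i_l}$. For any $m\ge1$ distinct coordinates of $\phi$, we obtain
$$\tfrac12\big(\pi\sqrt m/2\big)^{-\alpha}\prod_{l=1}^m\sin(\pi\phi_{i_l}/2)\in\operatorname{conv}\mathcal G.\tag{10}$$
Since $\Gamma_n\ge1$, we may assume throughout that $n$ is large.

**Analysis of Example 1.** The products in (10) with $m=j_0$ are orthogonal and have a common norm bounded below by a constant. There are $\binom d{j_0}\ge n$ of them. Lemma 6 gives $R^{\rm TS}\ge c$.

To bound $R^*$, write $g=f\circ\mathcal X$ with $\mathcal X$ uniformly within $\eta$ of $A\phi$. The class $\mathcal F_{\alpha,p}$ is rotation invariant, so we may assume that only the first $\min(p,d)$ rows of $A$ are nonzero. The unit Frobenius ball of such matrices has an $\eta$-net of size $N$, with $\log N\le Cd^2\log n$.

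For the nearest net point $A'$, we have $\mathbb E|\mathcal X(S)-A'x|^2\le9\eta^2$. Hence $g(S)$ is within $3/n$ of $f(A'x)$ in $L_2$. Apply Lemma 8 with $\Sigma=A'A'^\top$, and take conditional expectations given $S$ to obtain subspaces of $L_2(\mu)$. Since $2/j_0<1/(2\alpha+1)$, Lemma 7 yields
$$R^*\le C\big\{w^{2\alpha}+m/n+n^{-2\alpha/(2\alpha+1)}(\log n)^{-2\alpha}\big\}\tag{11}$$
for every pair $(w,m)$ allowed by Lemma 8.

**Lower bound in Theorem 1.** Let $y=n^{-1/(2\alpha+p)}$.

If $y\le1/1536$, then $q=p$. Use Lemma 8(b) with $w=192y/p$, for which $m/n=2^{-p}y^{2\alpha}$. Then (11) gives $R^*\le Cp^{-2\alpha}y^{2\alpha}$.

If $y>1/1536$, then $p\ge c\log n$, so the claimed gain has order $(\log n)^{2\alpha}$. Use Lemma 8(a) with $w=4/\log n$, for which $m=\sqrt n$. Then (11) gives $R^*\le C(\log n)^{-2\alpha}$.

In both cases, $R^{\rm TS}\ge c$ completes the proof. ∎

**Lower bound in Theorem 2.** Lemma 8(c) with $w=\frac12n^{-1/(2\alpha+p)}$, together with (11), gives the exponent $2\alpha/(2\alpha+p)$.

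For the other exponents, use Example 2 with $k\le n$, and fix an integer $1\le j<\alpha$. Consider the products of any subset of the coordinates of $x$ with exactly $j$ coordinates of $z$. These are $k\binom kj$ orthonormal functions. By (10), their multiples by $c(\log n)^{-\alpha/2}\tau^j$ lie in $\operatorname{conv}\mathcal G$. For $k\ge j$, Lemma 6 gives
$$R^{\rm TS}\ge c(\log n)^{-\alpha}\min(\tau^{2j},k^{j+1}/n),\tag{12}$$
where $c$ does not depend on $p$.

Every target is within $1/n$ of $f(Bx+\tau Az)$ for some matrices $A$ and $B$ with $\|A\|_F\le1$. Replace $A$ by a point $A'$ of a $1/n$-net, whose logarithmic size is at most $Cpk\log n$. Then expand $f$ at $Bx$ to degree $\lceil\alpha\rceil-1$. By the Khintchine–Kahane inequality, the mean squared remainder is at most
$$\tau^{2\alpha}\,\mathbb E|A'z|^{2\alpha}\le C\tau^{2\alpha}.$$
The expansion is a polynomial in $A'z$ whose coefficients are functions of $x$. It therefore lies in a space of dimension at most $C(\alpha,p)k$ that depends only on $A'$. By Lemma 7,
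$$R^*\le C(\alpha,p)\{\tau^{2\alpha}+k(\log n)/n\}.$$

Choose $k$ to be a power of two within a factor of two of $n^{(\alpha-j)/\{(j+1)\alpha-j\}}$, and set $\tau^{2\alpha}=k/n$. The two terms in the minimum of (12) then have the same order. The gain is at least $c\,k^j(\log n)^{-\alpha-1}$, which proves the lower bound.

Finally, in case (a) we have $b\ge\theta$, so $\gamma_+=2\alpha/(2\alpha+p)$. In case (b) we have $b\le\theta(1-\theta)/(1+\theta)$, which is equivalent to $(\theta+b)/(\theta+b+2)\le\theta/(2\theta+1)$. Hence $\gamma_+=(\alpha-1)/(2\alpha-1)$. In both cases $\gamma_+$ is one of the terms defining $\gamma_-$, so the exponents agree. ∎

**Proof of Theorem 3.** We use Example 2 again, now with a bound on $R^*$ that is free of $p$. A first-order expansion approximates $f(Bx+\tau Az)$ by
$$f(Bx)+\tau v(x)^\top z,\qquad v(x)=A^\top\nabla f(Bx),$$
with mean squared error at most $C\tau^{2a}$.

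Let $m\le k$, and let the rows of the $m\times k$ matrix $\Omega$ be the leading orthonormal eigenvectors of $A^\top A$. Since $\|A\|_F\le1$ and $|\nabla f|\le1$, we have $|v(x)|\le1$ and $|v(x)-\Omega^\top\Omega v(x)|\le m^{-1/2}$.

Replace $\Omega$ by a point $\Omega'$ of a $1/n$-net, whose logarithmic size is at most $Cmk\log n$. The functions that are affine in $\Omega'z$ for each $x$ form a space of dimension at most $k(m+1)$. Lemma 7 gives
$$R^*\le C\{\tau^{2a}+\tau^2/m+mk(\log n)/n\}.$$

Choose $k$ to be a power of two within a factor of two of $n^{2(a-1)/(4a-3)}$, and set $m=\lceil\sqrt k\rceil$ and $\tau^2=k^2/n$. Then $R^*\le C\tau^2k^{-1/2}\log n$. By (12) with $j=1$, we have $R^{\rm TS}\ge c\tau^2(\log n)^{-\alpha}$. The ratio of these bounds proves the theorem. ∎
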